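\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Zsp}{\mathsf{Z}}
\newcommand{\Ysp}{\mathsf{Y}}
\newcommand{\vF}{v_{\mathrm{FCC}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the gain from drawing only some of the pseudo-priors\\
in the frozen Carlin \& Chib sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{frozen Carlin \& Chib} (FCC) sampler of Douc, Maire and Olsson targets a mixture with $n$ components and draws from $n-1$ pseudo-priors per iteration. Its authors suggested making it cheaper by drawing from a subset only. We determine how much can be gained in this way by stationary samplers that keep the continuous component frozen and whose index move preserves Carlin \& Chib's extended target. The move may be non-reversible or lifted. Suppose that no pseudo-prior is drawn, from any state, with probability above $\theta$, and measure the gain by $\vF/(\theta v)$, where $\vF$ and $v$ are the two asymptotic variances of a square integrable function. Let $\tau$ be the integrated autocorrelation time of that function under the FCC sampler. If the subset is chosen before the draws are made, the gain is at most $2\tau/(\tau-1)$, and this value is attained for every rational $\tau>1$. If it is chosen adaptively, the gain is at most $2+O(\tau^{-1/2})$ as $\tau\to\infty$, uniformly in $n$ and $\theta$. Both bounds come from finite-sample inequalities that need neither ergodicity nor moment conditions on the importance weights. Freezing is essential: if the continuous component is refreshed exactly, subsets can gain a factor $n-1$ even when the autocorrelation time is arbitrarily large.
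\end{abstract}

\section{Introduction}

Consider a distribution $\pi$ of a pair $(M,Z)$, where the index $M$ takes $n$ values and $Z$ is typically continuous. The pseudo-prior method of Carlin and Chib \cite{CC} draws a candidate value of $Z$ for each inactive component and then updates the index given all candidates. Douc, Maire and Olsson \cite{DMO} observed that the selected candidate may be kept as it is, which gives the FCC sampler. Using \cite{MDO}, they showed that freezing cannot lower the asymptotic variance of a function of the index, and they found the loss to be small in their simulations. The remaining cost lies in the $n-1$ draws per iteration. They therefore suggested, after Petralias and Dellaportas \cite{PD}, that candidates be drawn only for a subset of the components. We ask how far this can improve the FCC sampler.

It is known that \emph{adding} candidates has limited value. Pozza and Zanella \cite{PZ} show that a reversible sampler with $k$ candidates is at most $k$ times faster, in the Peskun sense, than a Metropolis--Hastings sampler with one; see \cite{YL,STL} for related bounds and \cite{BDR} for orderings and exact rates at a fixed $k$. Our question calls for the opposite inequality, which says that the $n-1$ candidates are not wasted. This is false for multiproposal samplers in general, as their speed-up can be polylogarithmic in $k$ \cite{PZ}. The closest positive results that we know of are the following. With one candidate, {\L}atuszy\'nski and Roberts \cite{LR} bound the asymptotic variance of Barker's rule by $\sigma^2+2v_{\mathrm{MH}}$, where $\sigma^2$ is the variance under the target and $v_{\mathrm{MH}}$ is the asymptotic variance of the Metropolis--Hastings rule. For iterated sampling importance resampling (i-SIR), which is the FCC sampler for identical components, Andrieu, Lee and Vihola \cite{ALV} bound the excess over $\sigma^2$ by $O(1/k)$ when the weights are bounded, and Laitinen and Vihola \cite{LV} prove convexity of the asymptotic variance in $k$. Chang et al.\ \cite{CLLSZ} obtain a linear speed-up of multiple-try Metropolis for a class of model selection problems.

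We prove such an inequality for every finite mixture and all pseudo-priors that dominate the components. A competing sampler must keep the selected candidate frozen, preserve the extended target and start in stationarity. It may be non-reversible, lifted and time-inhomogeneous. Suppose that it draws each pseudo-prior with probability at most $\theta$ given the current value of $(M,Z)$. For instance, $\theta=k/(n-1)$ for $k$ uniformly chosen indices, and $\theta$ is then the ratio of the costs per iteration. Its asymptotic variance $v$ satisfies
\begin{align}
\vF&\le\sigma^2+2\theta v &&\text{if the subset is chosen before drawing,}\label{eq:main1}\\
\sqrt{\vF}&\le5\sigma+\sqrt{2\theta v} &&\text{if it may depend on the values already drawn.}\label{eq:main2}
\end{align}
Equality holds in \eqref{eq:main1} for examples with any rational value $\vF/\sigma^2>1$. Thus, subsets spread evenly over the components can save much more than a factor two only if the FCC sampler is already within a bounded factor of i.i.d.\ sampling. For fixed neighbourhoods the same holds on average over the labellings of the components. For uniform subsets with a Gibbs move, even the factor two disappears: $\theta v$ differs from $\vF$ by at most $(1-\theta)\sigma^2$.

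The proofs rest on an inequality of Cram\'er--Rao type, which relates the precision of a sampler to what its draws reveal about a weighted average over \emph{all} $n$ candidates. For adaptive subsets we combine the revealment inequality of Schramm and Steif \cite{SS} with an estimate, free of $n$ and of the weights, showing that this average is nearly additive in the candidates.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:algo} defines the samplers. Section~\ref{sec:theory} contains the bounds and their proofs. Section~\ref{sec:ex} gives exactly solvable examples showing that the bounds are sharp and that they fail without freezing.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $n\ge2$, $[n]=\{1,\dots,n\}$ and $\Ysp=[n]\times\Zsp$, where $\Zsp$ is a measurable space. The target $\pi$ is a probability measure on $\Ysp$, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(\pi)$. We fix $f\in L^2(\pi)$, centred so that $\pi(f)=0$, with $\sigma=\|f\|>0$.

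For a stationary chain with $\pi$-reversible kernel $K$, the asymptotic variance $v(K)=\lim_T T^{-1}\Var(\sum_{t<T}f(Y_t))$ exists in $[0,\infty]$. The spectral theorem gives the standard formula (see, e.g., \cite{CPS})
\begin{equation}\label{eq:variational}
\tfrac12\big(v(K)+\sigma^2\big)=\sup_{g\in L^2(\pi)}\big\{2\ip{f}{g}-\ip{g}{(I-K)g}\big\}.
\end{equation}
If $K$ is a positive operator, then also $v(K)=\sigma^2+2\sum_{k\ge1}\ip{f}{K^kf}$.

\subsection{Mixture models and pseudo-priors}

The pseudo-priors are probability measures $\rho_1,\dots,\rho_n$ on $\Zsp$. Our only assumption on them is that
\[
\pi(\{j\}\times\rmd z)=w_j(z)\rho_j(\rmd z)\qquad(j\in[n])
\]
for some weight functions $w_j:\Zsp\to[0,\infty)$. With $\rho=\rho_1\otimes\dots\otimes\rho_n$, the \emph{extended target} of \cite{CC} is the law
\[
\bar\pi(\{m\}\times\rmd u)=w_m(u_m)\rho(\rmd u)
\]
of a pair $(M,U)\in[n]\times\Zsp^n$. We call $U$ the \emph{pool}. Under $\bar\pi$ the variable $Y=(M,U_M)$ has law $\pi$. Given $Y=(m,z)$, the $U_j$, $j\ne m$, are independent with laws $\rho_j$.

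For a function $\varphi$ on $\Ysp$ and a pool $u$, abbreviate $w_j=w_j(u_j)$ and $\varphi_j=\varphi(j,u_j)$. For $C\subset[n]$ put
\[
s_C=\sum_{j\in C}w_j,\qquad \bar\varphi_C=\frac1{s_C}\sum_{j\in C}w_j\varphi_j,
\]
\begin{equation}\label{eq:H}
H_C=\sum_{j\in C}w_j(\varphi_j-\bar\varphi_C)^2=\frac1{2s_C}\sum_{i,j\in C}w_iw_j(\varphi_i-\varphi_j)^2,
\end{equation}
with $\bar\varphi_C=H_C=0$ if $s_C=0$. Since $H_C=\min_c\sum_{j\in C}w_j(\varphi_j-c)^2$, it is nondecreasing in $C$. We omit the subscript when $C=[n]$. In particular, $\bar\varphi(U)=\E[\varphi(Y)\mid U]$ under $\bar\pi$.

\section{Frozen samplers for mixture models}\label{sec:algo}

The reference algorithm is the following.

\begin{algo}[FCC sampler \cite{DMO}]\label{alg:FCC}
Given the state $(m,u_m)$,
\begin{enumerate}[(i)]
\item draw $u_j\sim\rho_j$ independently for all $j\neq m$;
\item select $m'\in[n]$ with probability proportional to $w_{m'}(u_{m'})$ and move to $(m',u_{m'})$.
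\end{enumerate}
\end{algo}

Its kernel $P$ satisfies, under $\bar\pi$,
\begin{equation}\label{eq:P}
P\varphi(Y)=\E[\bar\varphi(U)\mid Y],\qquad
\ip{g}{P\varphi}=\E[\bar g(U)\bar\varphi(U)],\qquad
\ip{\varphi}{(I-P)\varphi}=\int H\,\rmd\rho.
\end{equation}
Hence $P$ is self-adjoint and $0\le P\le I$. We write $\vF=v(P)$, and we let $V_N$ be the variance of the average of $f$ over $N$ successive states of the stationary FCC chain.

The most direct way of saving draws is to restrict both steps to a random neighbourhood. For each $m$, let $q(\cdot\mid m)$ be a distribution on the subsets of $[n]$ that contain $m$.

\begin{algo}[Neighbourhood Gibbs sampler]\label{alg:Gibbs}
Given the state $(m,u_m)$,
\begin{enumerate}[(i)]
\item draw $C\sim q(\cdot\mid m)$, and then $u_j\sim\rho_j$ independently for $j\in C\setminus\{m\}$;
\item select $m'\in C$ with probability proportional to $w_{m'}(u_{m'})\,q(C\mid m')$ and move to $(m',u_{m'})$.
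\end{enumerate}
\end{algo}

Another option, as in \cite{DFN}, is to pick one index $j\ne m$ uniformly, draw $u_j\sim\rho_j$, and accept $(j,u_j)$ with probability $1\wedge(w_j/w_m)$. We call this the \emph{pair Metropolis sampler}.

Our bounds cover a much larger class. Its states are $X_t=(Y_t,\Xi_t)$, where $Y_t=(M_t,Z_t)$ and $\Xi_t$ is an arbitrary auxiliary variable, such as a direction or a counter. All rules below are measurable and may depend on $t$, on $\pi$ and on the pseudo-priors.

\begin{algo}[Subset sampler]\label{alg:subset}
Given $X_t$, set $U_{t,M_t}=Z_t$ and
\begin{enumerate}[(i)]
\item draw an independent random seed $R_t$;
\item as a function of $X_t$, $R_t$ and the values drawn so far in this iteration, either stop, or pick a new index $j\neq M_t$, draw $U_{t,j}\sim\rho_j$ and repeat;
\item let $A_t$ be the set of indices picked, and choose $M_{t+1}\in A_t\cup\{M_t\}$ and $\Xi_{t+1}$ as functions of the \emph{record} $O_t=(X_t,R_t,A_t,(U_{t,j})_{j\in A_t})$;
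\item set $Z_{t+1}=U_{t,M_{t+1}}$.
\end{enumerate}
\end{algo}

The sampler is \emph{non-adaptive} if $A_t$ is a function of $(X_t,R_t)$. In the analysis we generate the whole pool $U_t$ at the start of iteration $t$, and Step~(ii) merely reveals some of its coordinates. Every subset sampler is required to satisfy the following condition.

\begin{itemize}
\item[\textbf{(A)}] $Y_0\sim\pi$ and, for every $t$, the triples $(M_{t+1},\Xi_{t+1},U_t)$ and $(M_t,\Xi_t,U_t)$ have the same law.
\end{itemize}

This is the usual justification of a pseudo-prior method: the index move preserves the extended target, augmented here by $\Xi$. It implies that all $X_t$ have the same law and that $(M_t,U_t)\sim\bar\pi$. It holds for Algorithms~\ref{alg:FCC} and~\ref{alg:Gibbs} and for the pair Metropolis sampler. It prevents $\Xi$ from storing discarded candidates.

\begin{defi}\label{def:budget}
A run of $T$ iterations has \emph{budget} $N$ if
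\[
\sum_{t<T}\Prob(j\in A_t\mid Y_t=y)\le N\qquad\text{for all $j\in[n]$ and $\pi$-almost all $y$.}
\]
The sampler has \emph{rate} $\theta\in(0,1]$ if each of these probabilities, for every $t$, is at most $\theta$. An \emph{estimator} based on the run is a sum $G=\sum_{t<T}c_tg_t$, where the constants $c_t$ add up to one and $g_t$ is a square integrable function of $O_t$ with $\E[g_t\mid U_t]=\bar f(U_t)$.
\end{defi}

A run of $N$ FCC iterations has budget $N$. So does a run with uniformly chosen subsets of a fixed size that makes the same total number of draws. The sample path average corresponds to $g_t=f(Y_t)$ and $c_t=1/T$. By (A) one may also let $g_t$ be the average of $f(Y_{t+1})$ over the final random selection, which recycles the rejected candidates as in \cite{Tj}.

\section{Theoretical results}\label{sec:theory}

\subsection{Partially revealed pools}

We first recall the Hoeffding decomposition \cite{Ho,ES}. Fix $\varphi\in L^2(\pi)$. For $\pi$-almost all $y=(m,z)$, conditionally on $Y=y$,
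\[
\bar\varphi(U)=P\varphi(y)+\sum_{\varnothing\ne B\subset[n]\setminus\{m\}}\psi^y_B ,
\]
where $\psi_B^y$ is a square integrable function of $(U_j)_{j\in B}$ whose integral with respect to any one of these coordinates vanishes. The decomposition is unique and its terms are orthogonal. Put
\[
\epsilon_B(y)=\E[(\psi_B^y)^2\mid Y=y],\qquad e_d=\int\sum_{|B|=d}\epsilon_B(y)\,\pi(\rmd y).
\]
By \eqref{eq:P},
\begin{equation}\label{eq:total}
\sum_{d\ge1}e_d=\E[\bar\varphi(U)^2]-\|P\varphi\|^2=\ip{\varphi}{P(I-P)\varphi}.
\end{equation}
What iteration $t$ reveals about $\bar\varphi(U_t)$ is measured by
\begin{equation}\label{eq:D}
D_t=\E[\bar\varphi(U_t)\mid O_t]-P\varphi(Y_t)=\sum_{d\geq1}D_{t,d},
\qquad D_{t,d}=\E\Big[\sum_{|B|=d}\psi_B^{Y_t}\Bigm|O_t\Big].
\end{equation}
Part~(i) of the next lemma is the classical variance drop argument \cite{Ho,MB}. Part~(ii) is the argument of Schramm and Steif \cite{SS}, which we repeat because they state their result for random bits.

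\begin{lem}\label{lem:reveal}
\begin{enumerate}[(i)]
\item For a non-adaptive subset sampler,
\[
\E D_t^2=\int\sum_{B\neq\varnothing}\Prob(B\subset A_t\mid Y_t=y)\,\epsilon_B(y)\,\pi(\rmd y).
\]
\item For any subset sampler and $d\ge1$,
\[
\E D_{t,d}^2\le\int\sum_{|B|=d}\Prob(B\cap A_t\ne\varnothing\mid Y_t=y)\,\epsilon_B(y)\,\pi(\rmd y).
\]
\end{enumerate}
\end{lem}

\begin{proof}
We work conditionally on $Y_t=y$. For each set $A$, the event $\{A_t=A\}$ is determined by $X_t$, $R_t$ and $(U_{t,j})_{j\in A}$. Hence, given $O_t$, the unrevealed coordinates are still independent with laws $\rho_j$, and $D_t=\sum_{\varnothing\ne B\subset A_t}\psi_B^y$. In the non-adaptive case $A_t$ is independent of the pool, and orthogonality gives (i).

For (ii), let $\Psi=\sum_{|B|=d}\psi_B^y$. If $|B|=d$ and $B\cap A_t=\varnothing$, then, given $O_t$, the term $\psi_B^y$ is centred and has second moment $\epsilon_B(y)$. It is also conditionally orthogonal to every other term $\psi^y_{B'}$ of $\Psi$, because $B\setminus B'$ contains an unrevealed index. Therefore
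\[
\E[\Psi^2\mid O_t]\ge D_{t,d}^2+\sum_{|B|=d,\ B\cap A_t=\varnothing}\epsilon_B(y).
\]
Take expectations and use $\E[\Psi^2\mid Y_t=y]=\sum_{|B|=d}\epsilon_B(y)$.
\end{proof}

\subsection{Subset samplers vs.\ the FCC sampler}

Our main result compares runs with equal budgets. Its proof uses Lemmas~\ref{lem:info} and~\ref{lem:additive}, which are proved at the end of the section.

\begin{thm}\label{thm:main}
Let $N\ge1$ be an integer, and let $G$ be an estimator based on a run with budget $N$ of a subset sampler satisfying {\rm(A)}.
\begin{enumerate}[(i)]
\item If the sampler is non-adaptive, then $V_N\le\sigma^2/N+2\Var(G)$.
\item In all cases, $\sqrt{V_N}\le5\sigma/\sqrt N+\sqrt{2\Var(G)}$.
\end{enumerate}
\end{thm}

\begin{proof}
We use the test function
\begin{equation}\label{eq:phi}
\varphi=\big(P+N(I-P)\big)^{-1}f=\frac1N\sum_{k\ge0}\Big(1-\frac1N\Big)^kP^kf,
\qquad\text{and put}\quad\beta=\ip{f}{P\varphi}.
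\end{equation}
Since $\ip{f}{P^kf}\ge0$ and $1-k/N\le(1-1/N)^{k-1}$,
\begin{equation}\label{eq:VN}
V_N=\frac{\sigma^2}N+\frac2N\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)\ip{f}{P^kf}\le\frac{\sigma^2}N+2\beta.
\end{equation}
We may thus assume that $\beta>0$. From $f=P\varphi+N(I-P)\varphi$ and \eqref{eq:total} we get
\begin{equation}\label{eq:beta}
\beta=\|P\varphi\|^2+N\sum_{d\ge1}e_d ,
\end{equation}
while Lemma~\ref{lem:info} gives
\begin{equation}\label{eq:CR}
\beta^2\le\Var(G)\,\mathcal I,\qquad\text{where}\quad\mathcal I=\|P\varphi\|^2+\sum_{t<T}\E D_t^2.
\end{equation}

(i) For every nonempty $B$, the budget gives $\sum_t\Prob(B\subset A_t\mid Y_t=y)\le N$. By Lemma~\ref{lem:reveal}(i) and \eqref{eq:beta}, $\mathcal I\le\beta$. Hence $\Var(G)\ge\beta$, and \eqref{eq:VN} concludes.

(ii) By Lemma~\ref{lem:reveal}(ii) and a union bound, $\sum_t\E D_{t,d}^2\le Nd\,e_d$. Regard $\sqrt{\mathcal I}$ as the norm of the vector $(P\varphi,D_0,\dots,D_{T-1})$. Split this vector according to \eqref{eq:D}, keeping $P\varphi$ with the terms of degree one. The triangle inequality, \eqref{eq:beta} and Lemma~\ref{lem:additive} yield
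\[
\sqrt{\mathcal I}\le\big(\|P\varphi\|^2+Ne_1\big)^{1/2}+\sum_{d\ge2}\sqrt{Nd\,e_d}
\le\sqrt\beta+\sqrt{8N}\,\|(I-P)\varphi\|.
\]
As $(1-\lambda)/(\lambda+N(1-\lambda))\le1/N$ on $[0,1]$, we have $\|(I-P)\varphi\|\le\sigma/N$. Thus, by \eqref{eq:CR},
\[
\sqrt{\Var(G)}\ge\frac{\beta}{\sqrt\beta+\sigma\sqrt{8/N}}\ge\sqrt\beta-\sigma\sqrt{8/N}.
\]
Finally, \eqref{eq:VN} gives $\sqrt{V_N}\le\sigma/\sqrt N+\sqrt{2\beta}\le5\sigma/\sqrt N+\sqrt{2\Var(G)}$.
\end{proof}

\begin{cor}\label{cor:asympt}
For a subset sampler with rate $\theta$ satisfying {\rm(A)}, let $v=\liminf_TT^{-1}\Var(\sum_{t<T}f(Y_t))$. Then \eqref{eq:main2} holds, and so does \eqref{eq:main1} if the sampler is non-adaptive. In particular, if $\tau=\vF/\sigma^2$ is finite,
\[
\frac{\vF}{\theta v}\le\frac{2\tau}{\tau-1}\quad(\text{non-adaptive, }\tau>1),\qquad
\frac{\vF}{\theta v}\le\frac{2\tau}{(\sqrt\tau-5)^2}\quad(\tau>25).
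\]
\end{cor}

\begin{proof}
The first $T$ iterations have budget $N=\lceil\theta T\rceil$. Apply Theorem~\ref{thm:main} to the sample path average and let $T\to\infty$, using $NV_N\to\vF$ and $N/T\to\theta$.
\end{proof}

\begin{rem}
Reversibility can replace (A) at a small price. Let $K$ be a $\pi$-reversible kernel on $\Ysp$ that changes $z$ only when it changes $m$, and such that $K((m,z),\{j\}\times\cdot)\le\theta\rho_j$ for $j\ne m$. By symmetry, its stationary flux between $(m,z)$ and $(j,z')$ has density at most $\theta\,(w_m(z)\wedge w_j(z'))$ with respect to $\rho_m\otimes\rho_j$. As in \cite{PZ}, it follows that $I-K\le\theta(n-1)(I-K_0)$, where $K_0$ is the pair Metropolis kernel. Combining \eqref{eq:variational} with \eqref{eq:main1} for $K_0$, whose rate is $1/(n-1)$, gives $\vF\le\sigma^2+2\theta(v(K)+\sigma^2)$.
\end{rem}

A fixed system of neighbourhoods has rate one however small the neighbourhoods are, and it can save a factor $n-1$. For instance, if two components carry all the mass and each is the only neighbour of the other, one draw per iteration reproduces the FCC chain. The next result shows that large savings require a labelling that suits the target.

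Fix sets $\mathcal N(m)\subset[n]\setminus\{m\}$ of size at most $k$. For a permutation $\omega$ of $[n]$, let $\mathcal N_\omega(m)=\omega^{-1}(\mathcal N(\omega(m)))$.

\begin{cor}\label{cor:label}
Let $T$ and $N$ be positive integers with $kT\le(n-1)N$ and $V_N>\sigma^2/N$. For each $\omega$, let $G_\omega$ be an estimator based on $T$ iterations of any subset sampler satisfying {\rm(A)} and $A_t\subset\mathcal N_\omega(M_t)$. Then
\[
\frac1{n!}\sum_\omega\frac{V_N-\sigma^2/N}{\Var(G_\omega)}\le2 .
\]
\end{cor}

\begin{proof}
By revealing and ignoring further coordinates, we may take $A_t=\mathcal N_\omega(M_t)$, which is non-adaptive. For $j\neq m$, the proportion of permutations with $j\in\mathcal N_\omega(m)$ is at most $k/(n-1)$. By Lemma~\ref{lem:reveal}(i) and \eqref{eq:beta}, the average over $\omega$ of the quantity $\mathcal I$ in \eqref{eq:CR} is therefore at most $\beta$. By \eqref{eq:VN}, $2\beta\ge V_N-\sigma^2/N>0$. So \eqref{eq:CR} shows that the average of $1/\Var(G_\omega)$ is at most $1/\beta$, and the claim follows.
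\end{proof}

For Gibbs moves the factor two can be removed.

\begin{thm}\label{thm:Gibbs}
Let $v_q$ be the asymptotic variance of Algorithm~\ref{alg:Gibbs}. If the algorithm has rate $\theta$, then
\begin{equation}\label{eq:Gibbs}
\vF-\sigma^2\le\theta(v_q-\sigma^2).
\end{equation}
If $C\setminus\{m\}$ is a uniformly chosen subset of size $k\ge1$ and $\theta=k/(n-1)$, then
\[
\vF-(1-\theta)\sigma^2\le\theta v_q\le\vF+(1-\theta)\sigma^2 .
\]
\end{thm}

\begin{proof}
Let $(M,U)\sim\bar\pi$ and $C\sim q(\cdot\mid M)$. Step~(ii) samples from the law of $M$ given $(U,C)$. For $g\in L^2(\pi)$ put $\tilde g=\E[g(Y)\mid U,C]$, which depends only on $C$ and $(U_j)_{j\in C}$. The kernel $P_q$ of the algorithm satisfies $P_qg(Y)=\E[\tilde g\mid Y]$. Hence it is self-adjoint, $\ip{g}{P_qg}=\E\tilde g^2$, and $0\le P_q\le I$.

Take $\varphi$ and $\beta$ from \eqref{eq:phi}, and let $D$ be the variable \eqref{eq:D} for this iteration. Since $\tilde g$ is a function of the record and $\E[\tilde g\,\bar\varphi(U)]=\ip{g}{P\varphi}$,
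\[
\E\big[(\tilde g-P_qg(Y))D\big]=\ip{(I-P_q)g}{P\varphi}.
\]
Lemma~\ref{lem:reveal}(i) and \eqref{eq:beta} give $\E D^2\le\theta\beta/N$, so by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:cs}
\ip{(I-P_q)g}{P\varphi}^2\le\ip{g}{P_q(I-P_q)g}\,\theta\beta/N.
\end{equation}
We may assume that $\Gamma=\sum_{i\ge1}\ip{f}{P_q^if}=(v_q-\sigma^2)/2$ is finite. Take $g=\sum_{i<L}P_q^if$. Then $(I-P_q)g=f-P_q^Lf\to f$ as $L\to\infty$, because $\|P_q^Lf\|^2=\ip{f}{P_q^{2L}f}\to0$. Moreover,
\[
\ip{g}{P_q(I-P_q)g}=\sum_{i=1}^L\ip{f}{P_q^i(I-P_q^L)f}\le\Gamma .
\]
Thus \eqref{eq:cs} gives $N\beta\le\theta\Gamma$. By \eqref{eq:phi}, $N\beta$ increases to $(\vF-\sigma^2)/2$ as $N\to\infty$. This proves \eqref{eq:Gibbs}, which is also the lower bound on $\theta v_q$.

The upper bound is a Peskun-type comparison. Each pair of indices lies in $\binom{n-2}{k-1}=\theta\binom{n-1}{k}$ sets of size $k+1$. By \eqref{eq:H} and $s_C\le s$, for every $\varphi\in L^2(\pi)$,
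\[
\ip{\varphi}{(I-P_q)\varphi}=\binom{n-1}{k}^{-1}\int\sum_{|C|=k+1}H_C\,\rmd\rho\ \ge\ \theta\int H\,\rmd\rho=\theta\ip{\varphi}{(I-P)\varphi}.
\]
Now \eqref{eq:variational} gives $\theta(v_q+\sigma^2)\le\vF+\sigma^2$.
\end{proof}

Identical components give a statement about i-SIR with possibly unbounded weights. Recall that this algorithm adds $k$ independent proposals to the current state and selects one of the $k+1$ points with probability proportional to its importance weight.

\begin{cor}\label{cor:isir}
Consider a target on $\Zsp$, a proposal distribution dominating it, and a function with variance $\sigma^2<\infty$ under the target. Let $v_k$ and $v_{\mathrm{IMH}}$ be its asymptotic variances under i-SIR with $k$ proposals and under the independence Metropolis--Hastings sampler. Then $k(v_k-\sigma^2)$ is nonincreasing in $k$, and
\[
v_k\le\sigma^2+2v_{\mathrm{IMH}}/k\qquad(k\ge1).
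\]
\end{cor}

\begin{proof}
Let $M$ be uniform on $[n]$ and independent of $Z$, which has the target law, and let every $\rho_j$ be the proposal. The $Z$-component of Algorithm~\ref{alg:Gibbs} with uniform subsets of size $k$ is i-SIR with $k$ proposals. So \eqref{eq:Gibbs} reads $(n-1)(v_{n-1}-\sigma^2)\le k(v_k-\sigma^2)$ for $k\le n-1$. The $Z$-component of the pair Metropolis sampler is the independence sampler, and \eqref{eq:main1} with $n=k+1$ gives the second claim.
\end{proof}

It remains to prove the two lemmas. The first uses a forward and a backward martingale, in the manner of Lyons and Zheng \cite{LZ}, but does not require reversibility.

\begin{lem}\label{lem:info}
Under {\rm(A)}, for every estimator $G$ and every $\varphi\in L^2(\pi)$,
\[
\ip{f}{P\varphi}^2\le\Var(G)\Big(\|P\varphi\|^2+\sum_{t<T}\E D_t^2\Big).
\]
\end{lem}

\begin{proof}
Let $\mathcal F_t$ be generated by $X_0$ and $(R_i,U_i)_{i<t}$, and set
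\[
\Lambda_r=P\varphi(Y_0)+\sum_{t<r}\big(\bar\varphi(U_t)-P\varphi(Y_t)\big).
\]
By \eqref{eq:P}, $(\Lambda_r)$ is an $(\mathcal F_r)$-martingale. Fix $r<T$. Since $g_r$ is $\mathcal F_{r+1}$-measurable, $\E[g_r\Lambda_T]=\E[g_r\Lambda_{r+1}]$. Regrouping the terms,
\[
\Lambda_{r+1}=\bar\varphi(U_r)+\sum_{t<r}\big(\bar\varphi(U_t)-P\varphi(Y_{t+1})\big).
\]
The $t$th term of this sum is $\mathcal F_{t+1}$-measurable. It has conditional mean zero given $X_{t+1}$, because $(X_{t+1},U_t)$ has the law of $(X_t,U_t)$ by (A). By the Markov property, $\E[g_r\mid\mathcal F_{t+1}]$ is a function of $X_{t+1}$ for $t<r$. So all these terms are orthogonal to $g_r$, and
\[
\E[g_r\Lambda_T]=\E[g_r\bar\varphi(U_r)]=\E[\bar f(U_r)\bar\varphi(U_r)]=\ip{f}{P\varphi}.
\]
As the $c_r$ add up to one, $\E[G\Lambda_T]=\ip{f}{P\varphi}$.

Let $\mathcal O$ be generated by $O_0,\dots,O_{T-1}$. Given $X_t$, the seed and pool of iteration $t$ are independent of the earlier records. The later records are functions of $O_t$ and of later, independent randomness. Hence $\E[\bar\varphi(U_t)\mid\mathcal O]=\E[\bar\varphi(U_t)\mid O_t]$. Since $G$ is $\mathcal O$-measurable,
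\[
\ip{f}{P\varphi}=\E\Big[G\Big(P\varphi(Y_0)+\sum_{t<T}D_t\Big)\Big].
\]
The terms in parentheses are orthogonal, because $D_t$ is $\mathcal F_{t+1}$-measurable and $\E[D_t\mid\mathcal F_t]=\E[D_t\mid X_t]=0$. As $\E G=\pi(f)=0$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

The second lemma says that, for a slowly mixing $\varphi$, the ratio $\bar\varphi(U)$ is close to a sum of functions of single candidates.

\begin{lem}\label{lem:additive}
For every $\varphi\in L^2(\pi)$,
\begin{equation}\label{eq:additive}
\sum_{d\ge2}\Big(d-1+\frac12\binom d3\Big)e_d\le\|(I-P)\varphi\|^2 .
\end{equation}
Consequently, $\sum_{d\ge2}\sqrt{d\,e_d}\le\sqrt8\,\|(I-P)\varphi\|$.
\end{lem}

\begin{proof}
Complements are taken in $[n]$. For $J\subset[n]$ and $k\geq1$, define the following functions of the pool:
\[
\Delta_J=\sum_{K\subset J}(-1)^{|K|}\bar\varphi_{K^c},\qquad Q_k=\sum_{|J|=k}s_{J^c}\,\Delta_J^2 .
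\]
Condition on $Y=y=(m,z)$ with $m\notin J$. Each term of $\Delta_J$ is square integrable for almost all such $y$, since $\int s_C\bar\varphi_C^2\,\rmd\rho\le\|\varphi\|^2$ for every $C$. A term with $K\ne\varnothing$ does not depend on the coordinates in $K$, so its Hoeffding components indexed by sets $B\supset J$ vanish. Hence $\Delta_J$ and $\bar\varphi$ have the same components for $B\supset J$, and $\sum_{B\supset J}\epsilon_B(y)\le\E[\Delta_J^2\mid Y=y]$. Summing over the sets $J\not\ni m$ of size $k$ and integrating over $y$ gives
\begin{equation}\label{eq:Qk}
\sum_{d\ge1}\binom dk e_d\le\int Q_k\,\rmd\rho .
\end{equation}
All $Q_k$ vanish when $s=0$. For a fixed pool with $s>0$, we claim that
\begin{equation}\label{eq:pointwise}
Q_1=H-H'\quad\text{and}\quad Q_3\le2H',\qquad\text{where}\quad H'=\sum_{j=1}^n\frac{w_j}sH_{\{j\}^c}.
\end{equation}

\emph{The identity for $Q_1$.} If $w_j<s$, the formulas for adding one point to a weighted mean and to a weighted sum of squares give
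\[
\Delta_{\{j\}}=\frac{w_j}s\big(\varphi_j-\bar\varphi_{\{j\}^c}\big),\qquad
H-H_{\{j\}^c}=\frac{w_j(s-w_j)}s\big(\varphi_j-\bar\varphi_{\{j\}^c}\big)^2 .
\]
Thus $(s-w_j)\Delta_{\{j\}}^2=(w_j/s)(H-H_{\{j\}^c})$. If $w_j=s$, both sides are zero. Summing over $j$ gives $Q_1=H-H'$.

\emph{The bound on $Q_3$.} If $J$ contains an index of weight zero, the terms of $\Delta_J$ cancel in pairs. We may therefore delete all such indices. We may also assume that at least four indices remain, since otherwise $Q_3=0$. Give each index $j$ an independent exponential clock of rate $w_j$, and let $i_1,i_2,\dots$ be the order in which the clocks ring. Write $\mathbf E$ for expectation over the clocks and $i(C)$ for the first index of a nonempty set $C$ to ring. Then $\bar\varphi_C=\mathbf E\,\varphi_{i(C)}$, so for $|J|=3$,
\[
\Delta_J=\mathbf E\sum_{K\subset J}(-1)^{|K|}\varphi_{i(K^c)} .
\]
If $J\ne\{i_1,i_2,i_3\}$, some $j\in J$ rings after an index outside $J$. Adding $j$ to $K$ then leaves $i(K^c)$ unchanged, and the sum vanishes. If $J=\{i_1,i_2,i_3\}$, the terms for $K\subset\{i_1,i_2\}$ and $K\cup\{i_3\}$ cancel unless $K=\{i_1,i_2\}$, and the sum is $\varphi_{i_3}-\varphi_{i_4}$. Therefore
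\[
\Delta_J=\mathbf E\big[(\varphi_{i_3}-\varphi_{i_4})\,\mathbf 1\{J=\{i_1,i_2,i_3\}\}\big],
\]
and Jensen's inequality gives
\[
Q_3\le\mathbf E\big[s_{\{i_1,i_2,i_3\}^c}\,(\varphi_{i_3}-\varphi_{i_4})^2\big].
\]
Given $(i_1,i_2)$, put $C=\{i_1,i_2\}^c$. The pair $(i_3,i_4)$ equals $(i,j)$, for distinct $i,j\in C$, with probability $w_iw_j/(s_C(s_C-w_i))$. The factor $s_C-w_i$ cancels, and by \eqref{eq:H} the conditional expectation of the last bracket is $2H_C\le2H_{\{i_1\}^c}$. Since $\mathbf E\,H_{\{i_1\}^c}=H'$, this proves \eqref{eq:pointwise}.

\emph{Conclusion.} By \eqref{eq:pointwise}, $Q_1+Q_3/2\le H$. Hence \eqref{eq:Qk} and \eqref{eq:P} give
\[
\sum_{d\ge1}\Big(d+\frac12\binom d3\Big)e_d\le\ip{\varphi}{(I-P)\varphi},
\]
and subtracting \eqref{eq:total} yields \eqref{eq:additive}. The last assertion follows from the Cauchy--Schwarz inequality and
\[
\sum_{d\ge2}\frac{d}{d-1+\frac12\binom d3}\le2+\frac65+\frac45+\sum_{d\ge5}\frac{12}{(d-1)(d-2)}=8 .\qedhere
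\]
\end{proof}

\section{Illustrations}\label{sec:ex}

All variances in this section are computed exactly. We use that a centred eigenfunction with eigenvalue $\lambda<1$ has asymptotic variance $\sigma^2(1+\lambda)/(1-\lambda)$. In particular, suppose that the index is a Markov chain that leaves its current value with probability $a>0$ and then moves uniformly to another one. For every centred $f(m,z)=h(m)$,
\begin{equation}\label{eq:leave}
v=\Big(\frac{2(n-1)}{na}-1\Big)\sigma^2 .
\end{equation}

\subsection{Equality at every rational autocorrelation time}

Let $L\ge1$ be an integer. Give component $1$ the mass $p=L/(L+n-1)$ and each other component the mass $1/(L+n-1)$. Let $\rho_j$ be the law of $Z$ given $M=j$, so that the weight functions are constant. Take a centred $f$ that vanishes outside component $1$. Then $Pf=pf$, and
\[
\vF=\Big(1+\frac{2L}{n-1}\Big)\sigma^2 .
\]
Consider the cyclic word consisting of $L$ consecutive copies of $1$ followed by a uniformly random ordering of $2,\dots,n$. Let $\Xi_0$ consist of this word and a uniform position in it. Let $M_0$ be the letter at that position and draw $Z_0\sim\rho_{M_0}$. Each iteration advances the position by one step. If the letter changes, the sampler draws from the pseudo-prior of the new letter and moves there.

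The pool $U_t$ has law $\rho$ and is independent of $\Xi_t$, so (A) holds. The sampler is non-adaptive, and the random ordering gives it the rate $\theta=1/(n-1)$. Each tour of length $L+n-1$ contributes an independent term $Lf(1,Z)$, $Z\sim\rho_1$, with variance $L^2\sigma^2/p$. Thus $v=L\sigma^2$ and
\[
\vF=\sigma^2+2\theta v .
\]
Since $\tau=1+2L/(n-1)$ can be any rational number above one, the bound $2\tau/(\tau-1)$ in Corollary~\ref{cor:asympt} is attained for all such $\tau$.

For $L=1$, Algorithm~\ref{alg:Gibbs} with uniform subsets of size $k$ has $P_qf=f/(k+1)$. Hence $v_q-\sigma^2=2\sigma^2/k$, and \eqref{eq:Gibbs} is an equality too.

\subsection{Mixture of uniform strata}

The factor two is also needed for reversible samplers and functions of the index. Let $M$ be uniform on $[n]$. Given $M=m$, let $Z$ be uniform on $[m,m+\delta]$, where $0<\delta\le1$, and let $\rho_m$ be uniform on $[m,m+1]$. Call a candidate a \emph{hit} if its weight is positive. This has probability $\delta$, and all hits have the same weight.

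The FCC sampler changes index with probability $\E[b/(b+1)]$, where $b$ is binomial with parameters $n-1$ and $\delta$. As $\delta\to0$, this is asymptotic to $(n-1)\delta/2$. Now draw candidates for $k$ uniformly chosen other indices and move to a uniformly chosen hit among them, if there is one. Given the pool, this move is symmetric on the set of hits, so (A) holds. The rate is $\theta=k/(n-1)$, and the index changes with probability $1-(1-\delta)^k\sim k\delta$. By \eqref{eq:leave}, for every $n$ and $k$,
\[
\vF\sim\frac{4\sigma^2}{n\delta},\qquad\theta v\sim\frac{2\sigma^2}{n\delta}\qquad(\delta\to0).
\]
So the constant $2$ in \eqref{eq:main1} and \eqref{eq:main2} cannot be lowered, whatever the coefficient of the term in $\sigma$.

The same model shows that \eqref{eq:main1} can fail for adaptive samplers. Take $n=3$, $\delta=1/2$ and $f(m,z)=z-m-1/4$. Examine the two other components in random order, stop at the first hit and move there. This move is again symmetric on the hits, and its rate is $\theta=3/4$. For both this sampler and the FCC sampler, $f$ is an eigenfunction whose eigenvalue is the holding probability, namely $1/4$ and $7/12$, respectively. Hence $\sigma^2+2\theta v=\frac72\sigma^2<\frac{19}5\sigma^2=\vF$.

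\subsection{Refreshing the continuous component}

Suppose now that each index move is followed by a draw from the law of $Z$ given $M$. Algorithm~\ref{alg:FCC} then becomes the Carlin \& Chib-type sampler of \cite{DMO}, and the index is a Markov chain.

Let $\Zsp=\{0,1\}$. Let $M$ be uniform on $[n]$ and independent of $Z$, with $\Prob(Z=0)=\varepsilon\in(0,1)$, and let $\rho_j(\{1\})=\delta$ for all $j$. As $\delta\to0$, all fresh candidates equal $0$ with probability tending to one, and $w_j(1)/w_j(0)\to\infty$. In the limit, the index can therefore change only when $Z=0$. The probability of a change tends to $\varepsilon(n-1)/n$ for the full sampler, and to $\varepsilon$ for the pair Metropolis move followed by the same refreshment. By \eqref{eq:leave}, their asymptotic variances for a function of the index tend to
\[
\Big(\frac2\varepsilon-1\Big)\sigma^2\qquad\text{and}\qquad\Big(\frac{2(n-1)}{n\varepsilon}-1\Big)\sigma^2,
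\]
respectively. For small $\delta$, one pseudo-prior draw per iteration thus does better than $n-1$ draws, although the autocorrelation time of the full sampler can be made arbitrarily large by decreasing $\varepsilon$. No analogue of \eqref{eq:main1} or \eqref{eq:main2} with constants independent of $n$ can hold for the refreshed samplers.

\section{Conclusion}

Freezing the continuous component and drawing fewer pseudo-priors each reduce the cost of an iteration, but they combine poorly when the FCC sampler mixes slowly. Among frozen samplers satisfying (A), subsets spread evenly over the components then improve the variance per draw by at most about a factor two, even with lifting or adaptive search. A larger improvement has to come from elsewhere, for example from draws directed at the relevant states and components, from reusing candidates across iterations, or from refreshment.

The bound for non-adaptive subsets is exact. For adaptive subsets the factor two is optimal, but we have not determined the best remainder in \eqref{eq:main2}. It would also be useful to know how the possible gain grows with the quality of a Metropolis--Hastings refreshment, between the frozen and the exactly refreshed cases treated here.

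\end{document}
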